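\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\begin{document}

\begin{frontmatter}

\title{Lower Bounds and Faster Algorithms for Optimal Picker Routes\\ in Warehouses with Multiple Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Picker routing asks for a shortest closed walk through given locations in a warehouse with $m$ aisles and $n$ cross-aisles. The standard dynamic program has about $6.83^n$ states per stage, and recent results on double traversals aim to shrink it. We prove a limit on such reductions. For every $\varepsilon\in(0,1)$ and large $n$, there are equally spaced warehouses of polynomial size in which every exact linear program or shortest-path network has size at least $(2+\sqrt2-\varepsilon)^n$, provided that the position of a pick alone in its subaisle enters only the costs, and does so affinely. This needs no complexity assumption. Under the Primal Pathwidth Strong Exponential Time Hypothesis, no algorithm of any kind has a base below $2+\sqrt2$. For polynomially bounded integer lengths, we give randomized algorithms with base $3+\sqrt2$ in either $m$ or $n$. Under the randomized form of the hypothesis, both are optimal when segment lengths are arbitrary. Rectangular warehouses admit the smaller base $2+\sqrt2$ in $m$. Their exact base in $n$ remains open.
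\end{abstract}

\begin{keyword}
Warehousing \sep Picker routing \sep Dynamic programming \sep Extended formulations \sep Lower bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}

A picker must leave a depot, collect a list of items and return, travelling as little as possible. Ratliff and Rosenthal \cite{RR} solved this problem by dynamic programming for two cross-aisles, and Roodbergen and de Koster \cite{RK} did so for three. For $n$ cross-aisles, the method of Cambazard and Catusse \cite{CC}, applied to warehouses by Pansart et al.\ \cite{PCC}, has $O((4+2\sqrt2)^n)$ states per stage. Such state spaces also inspire integer programming models \cite{IL}. For unbounded $n$ the problem is strongly NP-hard \cite{PAC}.

Several recent papers use the geometry of a rectangular warehouse to prune these programs. Revenant et al.\ \cite{RCC} showed that double traversals of an aisle can be discarded when $n=2$. Dunn et al.\ \cite{DCES} showed that, for any $n$, they are not needed to link horizontal parts of a tour, and further reductions followed \cite{D2,D3}. It has remained unknown how much this approach can ultimately save.

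We prove that it can at best halve the base, from $4+2\sqrt2\approx6.83$ to $2+\sqrt2\approx3.41$. The bound is unconditional for the exact linear models defined in Section~\ref{pre}, which include these networks. It extends to all algorithms under a hypothesis on satisfiability. We also show that the geometry gives an exponential saving when the parameter is the number $m$ of aisles. Table~\ref{tab} summarizes the algorithmic results.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Parameter & Arbitrary lengths & Rectangular\\
\hline
Cross-aisles $n$ & $3+\sqrt2$ & between $2+\sqrt2$ and $3+\sqrt2$\\
Aisles $m$ & $3+\sqrt2$ & at most $2+\sqrt2$\\
\hline
\end{tabular}
\caption{Best base for randomized algorithms with polynomially bounded integer lengths. The lower bounds assume the hypothesis pw-SETH of Section~\ref{pre}.}
\label{tab}
\end{table}

The closest earlier bounds concern general graphs. Under the Strong Exponential Time Hypothesis (SETH), the best base for Hamiltonian cycle is $2+\sqrt2$ in the pathwidth \cite{CKN} and $1+\sqrt2$ in the cutwidth \cite{BCK}. Kluk and Nederlof \cite{KN} give unconditional bounds for pure dynamic programming. Van Geffen et al.\ \cite{GJKM} carried tight bounds for independent and dominating sets over to planar graphs, and asked about Hamiltonian cycle. See \cite{CDDV} for recent planar algorithms.

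Our construction must be planar, must respect equal spacing, and can waste almost no cross-aisles. It uses the exclusive-or gadget of Garey et al.\ \cite{GJT}, the matchings of Cygan et al.\ \cite{CKN}, and the grouping of variables from \cite{LMS}. The bound for linear models follows the rectangle method \cite{Y,FMPTW}, with an induction modelled on that of Kaibel and Weltge \cite{KW}. The algorithms adapt the parity counting of \cite{CNPPRW,CKN}.

Section~\ref{pre} gives definitions and states the results. Section~\ref{low} proves the lower bounds and Section~\ref{up} the upper bounds.

\section{Prerequisites}\label{pre}

A warehouse is a grid of $m$ vertical aisles and $n$ horizontal cross-aisles. The strip between consecutive cross-aisles is a \emph{block}, and the part of an aisle in one block is a \emph{subaisle}. The set $P$ consists of the picks, which lie inside subaisles, and the depot, which may lie at an intersection. The graph $G$ has the intersections and the points of $P$ as vertices.

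Edge lengths are positive integers unless stated otherwise, and their sum $N$ is the \emph{size} of the instance. The warehouse is \emph{rectangular} if the distance between two adjacent aisles, or two adjacent cross-aisles, is constant along them. It is \emph{uniform} if adjacent aisles are at distance $1$ and all blocks have the same length $L$.

A \emph{tour subgraph} is the multigraph of edges travelled by a closed walk through $P$.

\begin{theoremA}[Ratliff and Rosenthal \cite{RR}]\label{A}
A multigraph $T$ on the edges of $G$ is a tour subgraph exactly when it contains $P$, is connected and has even degrees. A shortest one uses each edge at most twice.
\end{theoremA}

Call a pick \emph{lone} if its subaisle contains no other pick. An \emph{exact linear model} of an instance is a linear program $\min\{c\cdot z:z\in Q\}$ such that:
\begin{enumerate}[(i)]
\item the vector $c$ is an affine function of the positions of the lone picks, and the polyhedron $Q$ does not depend on these positions; and
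\item for all real positions of the lone picks inside their subaisles, the optimal value is the length of a shortest tour.
\end{enumerate}
Both $Q$ and $c$ may depend arbitrarily on all other data. The dynamic programs of \cite{RR,RK,PCC} are shortest-path problems whose arc costs are lengths of edge configurations. Their flow formulations are exact linear models with one inequality per arc. This remains true after any valid pruning that ignores the positions of lone picks, such as the removal of unnecessary double traversals.

\begin{thm}\label{lp}
For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a uniform instance with $n$ cross-aisles and size $n^{O(1)}$ for which every exact linear model has at least $(2+\sqrt2-\varepsilon)^n$ inequalities.
\end{thm}

The primal graph of a CNF formula joins variables that share a clause. The \emph{Primal Pathwidth SETH} (pw-SETH) of Lampis \cite{L} states that, for every $\delta>0$, satisfiability cannot be decided in time $(2-\delta)^{\mathrm{pw}}$ times a polynomial, given a path decomposition of this graph of width $\mathrm{pw}$. We take it to cover randomized algorithms. Our reductions are deterministic, so the deterministic form suffices to exclude deterministic algorithms. SETH implies pw-SETH, but no converse is known. The distinction matters because a recent preprint claims to refute the Exponential Time Hypothesis \cite{OAI}.

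\begin{thm}\label{hard}
Assume pw-SETH and let $\varepsilon\in(0,1)$. The length of a shortest tour cannot be computed in time
\begin{enumerate}[(i)]
\item $(2+\sqrt2-\varepsilon)^nN^{O(1)}$ for uniform warehouses; or
\item $(3+\sqrt2-\varepsilon)^nN^{O(1)}$, or $(3+\sqrt2-\varepsilon)^mN^{O(1)}$, for warehouses with arbitrary lengths.
\end{enumerate}
\end{thm}

The same construction shows that planarity does not improve the base obtained in \cite{CKN}.

\begin{cor}\label{ham}
Assume pw-SETH and let $\varepsilon\in(0,1)$. Hamiltonicity of a planar graph, given with a path decomposition of width $\mathrm{pw}$, cannot be decided in time $(2+\sqrt2-\varepsilon)^{\mathrm{pw}}$ times a polynomial.
\end{cor}

\begin{thm}\label{alg}
With probability at least $3/4$, the length of a shortest tour can be computed in time
\begin{enumerate}[(i)]
\item $(3+\sqrt2)^{\min(m,n)}N^{O(1)}$ for any warehouse; and
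\item $(2+\sqrt2)^mN^{O(1)}$ for a rectangular warehouse, even if picks may lie at intersections.
\end{enumerate}
\end{thm}

Part (ii) includes the rectilinear traveling salesman problem with polynomially bounded integer coordinates and points on $m$ vertical lines. The deterministic algorithm of \cite{CC} allows unbounded coordinates but has twice the base.

\section{Proof of the lower bounds}\label{low}

We make a tour simulate a computation that runs from left to right and stores its memory on the cross-aisles. We first build the simulation as a plane graph and then draw it in a warehouse.

\subsection{Networks}

A \emph{network} is a plane multigraph whose edges are \emph{forced} or \emph{free}. Some free edges may be designated as \emph{wires}. A \emph{solution} is a set of edges that contains all forced edges, forms a connected graph with even degrees, and touches at least one end of every wire.

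A \emph{switch} is an even cycle of free edges bounding a face. Each of its vertices has exactly one further edge, which is forced and is called a \emph{leg}. Every solution therefore uses alternate edges of the cycle. A \emph{comb} is a path of free edges with one forced leg at each vertex, all on the same side.

A \emph{panel} is a disc containing only forced edges, switches and disjoint combs. The combs run along its boundary with their legs pointing inwards, and other edges may meet them from outside. The first lemma imposes any constraint within a panel.

\begin{lem}\label{control}
Let $E$ be a nonempty set of free edges in a panel, and let $\mathcal R$ be a nonempty family of subsets of $E$. The panel can be modified so that the new solutions, with the modifications undone, are exactly the old solutions $X$ with $X\cap E\in\mathcal R$. The modification depends only on the panel, $E$ and $\mathcal R$. It replaces each used edge by a path whose interior vertices are new.
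\end{lem}

\begin{proof}
\emph{Step 1: exclusive-or.}
Suppose that free edges $e=uu'$ and $f=vv'$ are joined by a curve in the panel that crosses nothing. Subdivide them into free paths $ua_1a_2a_3a_4u'$ and $vb_1b_2b_3b_4v'$. Add forced edges $a_ib_i$ along the curve, as in Figure~\ref{fig}(a).

A solution uses either $ua_1,a_2a_3,a_4u'$ or $a_1a_2,a_3a_4$. We read these as $e$ being used or unused, and treat $f$ likewise. If both are used, $a_2a_3b_3b_2$ is a separate component. If neither is used, so is $a_1a_2b_2b_1$. If exactly one is used, a single path joins its ends through all eight new vertices. Thus exactly one of $e,f$ must be used, and nothing else changes. In later steps $ua_1$ stands for $e$, and $vb_1$ for $f$.

\emph{Step 2: distant edges.}
Any two free edges of the panel are joined by a curve that avoids vertices and crosses only forced edges. At each crossing, insert a switch of length two into the forced edge. Exactly one of its two parallel edges is used, and the choice does not affect connectivity. Apply Step~1 to each piece of the curve. The resulting chain requires exactly one of the two original edges, and the disc is still a panel.

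\emph{Step 3: selectors.}
Take $k$ switches $a_ib_ic_id_i$. Replace a forced edge $uu'$ by these switches and the forced edges
\[
ua_1,\quad b_ku',\quad c_kd_1,\quad b_ia_{i+1},\quad c_id_{i+1}\qquad(1\le i<k),
\]
as in Figure~\ref{fig}(b). Switch $i$ is \emph{on} if $a_id_i$ and $b_ic_i$ are used. If none is on, the lower vertices form a separate cycle. If two are on, with none on between them, a separate cycle lies between them. If exactly one is on, a single path joins $u$ to $u'$ through all new vertices. Hence this \emph{selector} chooses exactly one switch.

\emph{Step 4: the constraint.}
Insert a main selector with one switch for each $R\in\mathcal R$. For each $e\in E$, insert another selector with one switch for each $R\not\ni e$, and one extra switch. By Step~2, require each switch for $R$ to agree with its main copy. Also require the extra switch to be on exactly when $e$ is used. These are exclusive-or conditions, since a switch has edges indicating both of its states. Now $e$ is used exactly when the selected set contains it.
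\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.62,every node/.style={font=\scriptsize}]
\draw[dashed] (0,1)--(4,1) (0,0)--(4,0);
\foreach \x in {0.8,1.6,2.4,3.2}{\draw[very thick] (\x,0)--(\x,1);}
\foreach \x in {0,0.8,1.6,2.4,3.2,4}{\fill (\x,0) circle(2.5pt) (\x,1) circle(2.5pt);}
\node[above] at (0,1){$u$}; \node[above] at (4,1){$u'$};
\node[below] at (0,0){$v$}; \node[below] at (4,0){$v'$};
\node at (2,-1.4){(a)};
\begin{scope}[xshift=6.2cm]
\foreach \x in {0,1.8,3.6}{\draw[dashed] (\x,0) rectangle +(1,1);}
\foreach \x in {0,1,1.8,2.8,3.6,4.6}{\fill (\x,0) circle(2.5pt) (\x,1) circle(2.5pt);}
\draw[very thick] (-0.8,1)--(0,1) (1,1)--(1.8,1) (2.8,1)--(3.6,1) (4.6,1)--(5.4,1)
 (1,0)--(1.8,0) (2.8,0)--(3.6,0) (4.6,0)--(4.6,-0.75)--(0,-0.75)--(0,0);
\node[above] at (0,1){$a_1$}; \node[above] at (1,1){$b_1$};
\node[below] at (1,0){$c_1$}; \node[left] at (0,0){$d_1$};
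\node at (2.3,-1.4){(b)};
\end{scope}
\begin{scope}[xshift=13.4cm]
\draw[dashed] (-0.8,0)--(0,0)--(0,1)--(5,1)--(5,2)--(6,2) (2,1)--(2,0)--(6,0) (3,1)--(3,0);
\foreach \x in {0,2,3,4}{\draw[very thick] (\x,1)--(\x,2.5);}
\draw[very thick] (5,2)--(5,2.5) (1,1)--(1,0)--(2,0);
\foreach \x/\y in {0/1,1/1,2/1,3/1,4/1,5/2,2/0,3/0}{\fill (\x,\y) circle(2.5pt);}
\node[above] at (1,1){$x$}; \node[below] at (2,0){$y$};
\node[above right] at (1.9,1){$u$}; \node[above right] at (2.9,1){$u'$};
\node[below] at (3,0){$w_j$}; \node[below] at (5,0){wire $j$};
\node at (2.6,-1.4){(c)};
\end{scope}
\end{tikzpicture}
\caption{(a) Exclusive-or. (b) A selector. (c) One cell of a comb in a uniform warehouse. Forced edges are solid and free edges are dashed.}
\label{fig}
\end{figure}

\subsection{Channels}

Fix an even integer $t$ and write $[t]=\{1,\dots,t\}$. A \emph{port} has a comb $u_1,\dots,u_{4t}$ and \emph{wire ends} $w_1,\dots,w_t$ on the side opposite its legs. Two free edges, called \emph{taps}, join $w_j$ to $u_{4j-2}$ and $u_{4j-1}$.

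The legs continue as parallel forced strands, and strands $2i-1$ and $2i$ are joined at the far end. Along the way are switches of length four, each interrupting two neighbouring strands. Such a switch either lets both strands pass or \emph{turns} them, joining them to each other on both of its sides. We call this part the \emph{router}.

A \emph{signal} is a tuple $(A,M,S,D)$. Here $A,S,D$ are disjoint subsets of $[t]$, the set $A$ is nonempty, and $M$ is a noncrossing perfect matching of $A$.

\begin{lem}\label{port}
The router can be chosen so that each signal is realized by an edge set of the port with these properties:
\begin{enumerate}[(i)]
\item It contains all forced edges and has even degree except possibly at wire ends.
\item The degree of $w_j$ is $1$ for $j\in A$, $2$ for $j\in S\cup D$, and $0$ otherwise.
\item It has one component for each pair of $M$, containing those two wire ends, and one for each $j\in D$, containing no wire end but $w_j$. There are no other components.
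\end{enumerate}
\end{lem}

\begin{proof}
We first make the router realize every noncrossing perfect matching of its legs without closing a cycle. With no turns, it pairs $2i-1$ with $2i$. Any other matching has a shortest pair $(a,b)$ with $b>a+1$, and then contains $(a+1,a+2)$. Replacing these two pairs by $(a,a+1)$ and $(a+2,b)$ gives a noncrossing matching of smaller total length. A turn of strands $a+1,a+2$ recovers the original and closes no cycle. By induction, every matching arises from a sequence of turns. Install all these sequences one after another.

Now fix a signal. If $j$ is the $i$th smallest element of $A$, use the tap at $u_{4j-1}$ for odd $i$ and at $u_{4j-2}$ for even $i$. The other comb vertices form runs of even length, which we match by comb edges.

For each $j\in S\cup D$, take the symmetric difference with the triangle $w_ju_{4j-2}u_{4j-1}$. This either reroutes a matching edge through $w_j$, or adds the whole triangle between $u_{4j-3}u_{4j-2}$ and $u_{4j-1}u_{4j}$. Together with the legs, the chosen edges have the degrees required by (i) and (ii).

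Call the components of the chosen comb edges and taps \emph{clusters}. Each contains at most one wire end. A cluster for $j\in A$ has one leg. Every other cluster has two or four consecutive legs, and we call the first and last of these its outer legs.

Match the legs for $A$ according to $M$. Then consider, one at a time, the clusters that belong to neither $A$ nor $D$. The outer legs of such a cluster border one region of the current matching. Choose an arc bounding that region and replace it by two noncrossing arcs to these legs. This inserts the cluster into an existing component. Finally, match the outer legs of each cluster for $D$ to each other, and match the middle legs of every four-leg cluster. These arcs cross nothing. Realizing this matching in the router gives (iii).
\end{proof}

Fix one such edge set for each signal. A \emph{wired channel} consists of two facing ports, with corresponding wire ends joined by $t$ wires. Contracting the wires to ordinary vertices gives a \emph{contracted channel}. Put $\beta=2+\sqrt2$ in the wired case and $\beta=3+\sqrt2$ in the contracted case.

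\begin{lem}\label{channel}
There is a set $\Sigma$ of $\beta^{t-o(t)}$ signals, each $\sigma\in\Sigma$ having a mate $\bar\sigma$, with the following property. For $\sigma,\tau\in\Sigma$, the channel has a solution with $\sigma$ on the left and $\bar\tau$ on the right exactly when $\sigma=\tau$.
\end{lem}

\begin{proof}
We use the matchings of \cite{CKN}, in an order that makes them noncrossing. Split $2a$ ordered points into levels
\[
V_0=\{1\},\qquad V_i=\{i+1,\,2a+1-i\}\quad(0<i<a),\qquad V_a=\{a+1\}.
\]
For $\xi\in\{0,1\}^{a-1}$, let $M_\xi$ have one edge between each two consecutive levels. The bit $\xi_i$ chooses which point of $V_i$ is matched to $V_{i-1}$. With the points on a circle, the levels cut the disc into parts holding one edge each, so $M_\xi$ is noncrossing.

If $\xi_i=\eta_i$, then $V_0,\dots,V_{i-1}$ and the chosen point of $V_i$ are separated from the rest in $M_\xi\cup M_\eta$. If all bits differ, every point outside $V_0$ has a neighbour in the preceding level. Hence the union is connected exactly when $\eta$ is the complement $\bar\xi$.

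We use signals with $|A|=2a$, $|S|=s$ and $M=M_\xi$ on $A$. In both kinds of channel, even degrees force the two sides to have the same set $A$.

\emph{Case 1: wired channel.}
Take $t=2a+2s$ and $D=\emptyset$. The mate is $(A,M_{\bar\xi},[t]\setminus(A\cup S),\emptyset)$. The wires used are those in $A$. Each of the other $2s$ wires must be touched, so the two sets $S$ must partition $[t]\setminus A$. The result is then connected exactly when the matchings are complementary.

\emph{Case 2: contracted channel.}
Take $|D|=s$. The mate is $(A,M_{\bar\xi},D,S)$. A component for $j\in D$ reaches the rest only if $j$ belongs to the opposite set $S$. As the sizes agree, each set $D$ must equal the opposite set $S$. Each such component is then attached at just one vertex, so connectivity again depends only on the matchings.

The numbers of signals in the two cases are
\[
\frac{t!\,2^{a-1}}{(2a)!\,s!\,s!}
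\qquad\text{and}\qquad
\frac{t!\,2^{a-1}}{(2a)!\,s!\,s!\,(t-2a-2s)!}.
\]
For $s=t/\beta+O(1)$ and $2a=\sqrt2\,t/\beta+O(1)$, Stirling's formula gives $\beta^{t-o(t)}$.
\end{proof}

After discarding at most half of the signals, we have
\begin{equation}\label{rate}
|\Sigma|=q=2^d,\qquad d=(1-o(1))\,t\log_2\beta .
\end{equation}
From now on $t$ is a large constant, on which other constants may depend.

\subsection{Programs}

A \emph{program} has a head and $r\ge2$ registers, each holding an element of $\Sigma$. Its steps visit the registers in sweeps, alternately in the order $1,\dots,r$ and $r,\dots,1$. Each step has a nonempty relation on five quantities: the old and new values of the head, those of the visited register, and an output bit. A \emph{run} is a choice of values satisfying all relations. The initial values are unrestricted.

\begin{lem}\label{prog}
For either kind of channel, a program can be converted in polynomial time into a network with one panel per step. The panels have finitely many types. Every solution describes a run, and every run is described by a solution. The output of each step is the state of a designated switch.
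\end{lem}

\begin{proof}
Place the panels from left to right. Join consecutive panels by a \emph{head channel}, and successive panels visiting the same register by a \emph{data channel}. Each comb and router lies in the panel at its end of the channel. The channels of other registers pass below or above a panel according to their indices, so there are no crossings. In each panel draw a forced cycle, its \emph{spine}, and insert into it a switch of length two for the output.

To \emph{splice} two disjoint networks, replace a forced edge $ab$ of one and a forced edge $a'b'$ of the other by forced edges $aa'$ and $bb'$. A connected graph with even degrees stays connected when an edge is removed. Thus solutions of the two parts give a solution of the whole. Conversely, take a solution of the whole and restore $ab$ and $a'b'$. Each component must contain one of these edges, so we obtain a solution of each part.

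Splice every channel to the spine at its left end, using an edge at the far end of its router. Splice each head channel also to the spine at its right end. This can be done without crossings, and it joins the spines and channels in the pattern of a tree. The solutions are therefore exactly the combinations of solutions of the individual spines and channels.

In each panel, apply Lemma~\ref{control} to all free edges. Allow exactly those states in which outgoing ports realize signals of $\Sigma$, incoming ports realize mates of such signals, and these signals and the output satisfy the relation of the step. Values with no channel are existentially quantified. The taps are determined by parity at the comb vertices. Lemma~\ref{channel} now says that each value read equals the value written.
\end{proof}

\subsection{Warehouses}

We draw this network in a grid with $rt+O(1)$ rows. Wires are drawn as horizontal paths, even when they are contracted in the network.

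Let $F$ be a large even constant. The wires of register $g$ run either \emph{low}, in rows $(g-1)t+1,\dots,gt$, or \emph{high}, $F$ rows further up. They enter their panel high and leave low in an ascending sweep, and do the reverse in a descending sweep. That panel has its own columns and occupies rows $(g-1)t+1,\dots,gt+F$. At that time all smaller registers are low and all larger ones are high, so nothing overlaps. A head channel between panels for $g$ and $g'$ uses the $t$ rows following row $t\min(g,g')+F/2$.

Put $h=1$ for wired networks and $h=3$ for contracted ones. Every switch has length at least four, since those of length two were subdivided in Lemma~\ref{control}. Draw it as a rectangle with its vertices $h$ rows apart on the two vertical sides, and with horizontal legs pointing outwards.

Draw a comb as a staircase. Suppose its wires leave to the right in rows $1,\dots,t$. \emph{Cell} $j$ consists of the comb vertices from $u_{4j-3}$ up to, but excluding, $u_{4j+1}$, including subdivision vertices. Place it in row $j+h$, to the right of cell $j-1$, with its legs pointing up. The edge to the next cell goes right and then up one row. Let $u,u'$ be the two tapped vertices of the cell, from left to right. Put $w_j$ in row $j$ below $u'$. The tap from $u'$ goes straight down, and the tap from $u$ goes down and then right.

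Use the left--right reflection of this picture for incoming ports and the up--down reflection for high data ports. The latter is valid because reversing a comb preserves its pattern of taps.

It remains to route the forced edges. Shrink each switch and each comb to a point. Take a polygonal drawing of the panel in a square, with the data combs at the appropriate corners and the head combs at the midpoints of the vertical sides. On a sufficiently fine grid, our pictures fit in small disjoint neighbourhoods of these points. They present their legs in the original order, so the forced edges can follow the polygonal drawing along disjoint grid paths. There are finitely many panel types, so one constant $F$ and one constant panel width suffice.

Finally, multiply all column coordinates by six and add one row at the top. We may assume that every edge has at least $h$ grid segments.

\begin{lem}\label{ware}
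The following instances, of size polynomial in the program, can be constructed in polynomial time.
\begin{enumerate}[(i)]
\item From a wired network, a uniform instance with $n=rt+O(1)$ and an integer $B$ such that no tour is shorter than $B$. The edges used once by tours of length $B$ represent exactly the solutions of the network.
\item From a contracted network, an instance with arbitrary lengths whose optimal value determines whether a solution exists. We may have either $n=rt+O(1)$ or $m=rt+O(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Preliminary: marked paths.}
Consider a path of length $\ell$ that a shortest tour can enter only at its ends, with the depot outside its interior. By Theorem~\ref{A}, the tour traverses it once, traverses it twice, or makes at most one return trip from each end. If it must visit the midpoint, the return trips cost at least $\ell$. If it must visit both trisection points, they cost at least $4\ell/3$. We mark free paths in the first way and forced paths in the second. Return trips are dead ends and connect nothing else.

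\emph{Case 1: uniform warehouse.}
First modify each cell as in Figure~\ref{fig}(c). Insert a vertex $x$ on the comb edge $e$ that meets $u$ from the side away from $u'$. Insert a vertex $y$ at the bend of the tap $f$ at $u$. Add a forced edge $xy$, and let $e,f$ now denote the parts outside the triangle $xyu$.

Contracting the triangle maps new solutions to old ones. To lift an old solution, use $xu$ exactly when $e$ is unused, and $yu$ exactly when $f$ is unused. All degrees are even, and $x,y,u$ are connected within the triangle unless $e$ and $f$ are both used. In that case $u$ had degree four. By the construction in Lemma~\ref{port}, the solution then contains a path from $u$ through $u'$ and $w_j$ to $y$. The lift is therefore connected.

Split the drawing into \emph{rungs}, which are its subaisles, and \emph{horizontal pieces} between consecutive vertices or bends. Apart from the wires, every free rung or piece now has an end on a forced edge.

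Place a pick at the midpoint of every free rung and at the trisection points of every forced rung. Mark the horizontal pieces in the same way, placing each pick one unit above its mark. The subaisle of such a pick is not a rung, since the mark is interior to its piece. Put the depot at an end of a forced rung.

Let $R$ be the number of rungs, $H$ the total length of the horizontal pieces, and $K$ the number of their marks. Choose a multiple $L$ of six with $L>3(H+2K)$, and put
\[
B=LR+H+2K.
\]
Given a solution, traverse its edges once. Reach the midpoint of every unused rung or piece by a return trip from a visited end. Such an end exists for wires by the definition of a solution. Collecting the $K$ raised picks then gives a tour of length $B$.

Conversely, let $T$ be a shortest tour subgraph, of length at most $B$. Each rung costs at least $L$, and $B<LR+L/3$. Hence every forced rung is traversed once, and every free rung is traversed once or served by one return trip. No other subaisle is traversed, and all raised picks are served from below.

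The horizontal pieces can thus be entered only at their ends, and they cost at least $H$. Equality holds throughout, and no other segment is used. So $T$ consists of network edges used once, including all forced edges, together with dead ends. Deleting the dead ends leaves a connected graph with even degrees. It touches every wire, since each wire has a mark. It is therefore a solution.

\emph{Case 2: arbitrary lengths.}
At first allow zero lengths and picks at intersections. Give the paths representing contracted wires length zero. Give each network edge total length six, distributed so that its midpoint, if it is free, or its trisection points, if it is forced, are interior intersections. Place picks there, and put the depot at an end of a forced edge. Let $B$ be six times the number of network edges, and give all other grid segments length $B+1$.

Every free edge has an end on a forced edge. The preliminary observation thus shows that a tour of length at most $B$ exists exactly when the network has a solution. This construction can also be transposed.

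Now multiply the lengths by an integer $K'\ge3$, replace zero lengths by three, and move each pick one unit into an adjacent subaisle. The new optimum differs from $K'$ times the old one by $O(mn)$. For a sufficiently large $K'=O(mn)$, rounding recovers the old optimum.
\end{proof}

Note that the tours of length $B$ in Case~1 traverse no subaisle twice.

\subsection{Bounds for algorithms}

\begin{proof}[Proof of Theorem~\ref{hard}]
Take a formula with a path decomposition of width $\mathrm{pw}$. Each variable occurs in an interval of bags. Assign the variables to $\mathrm{pw}+1$ slots so that variables sharing a bag have different slots. Store the slots in $r=\max\{2,\lceil(\mathrm{pw}+1)/d\rceil\}$ registers.

The program follows the decomposition. When a variable first appears, a sweep gives its slot an arbitrary value and preserves the others. The variables of a clause form a clique, so they share a bag. At that bag, a sweep preserves all registers and records in the head whether a true literal of the clause has been seen. The last step of the sweep requires that one has. A run exists exactly when the formula is satisfiable.

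Lemmas~\ref{prog} and~\ref{ware} give an instance of polynomial size whose relevant dimension is at most $(t/d)\,\mathrm{pw}+O(1)$. By \eqref{rate}, we can fix $t$ with $(\beta-\varepsilon)^{t/d}<2$. Any of the excluded algorithms would then contradict pw-SETH.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ham}]
Give each $w_j$ a third tap, to $u_{4j}$. In the proof of Lemma~\ref{port}, for $j\in S$, one of the two comb edges at $u_{4j-1}$ is a matching edge. Reroute it through $w_j$ instead of using the triangle. Use the signals of the wired channel, but contract the wires and require the contracted vertices to be visited.

Lemmas~\ref{channel} and~\ref{prog} hold as in the wired case, and every solution now has degree two everywhere. After subdividing the forced edges, the solutions are exactly the Hamiltonian cycles. For each step, form a bag from its panel and the contracted vertices of all channels that meet or pass it. This is a path decomposition of width $rt+O(1)$, and the preceding proof applies.
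\end{proof}

\subsection{Bounds for linear models}

For $x\in\Sigma^r$ and a tuple $C=(C_1,\dots,C_r)$ of subsets of $\Sigma$, let $v(x,C)$ be the number of indices $i$ with $x_i\notin C_i$. The pair $(x,C)$ is \emph{good} if $v(x,C)=0$. A product set $\mathcal X\times\mathcal C$ of pairs is a \emph{valid rectangle} if it contains no pair with $v(x,C)=1$.

\begin{lem}\label{cover}
At least $\bigl(q/(2d+2)\bigr)^r$ valid rectangles are needed to cover the good pairs.
\end{lem}

\begin{proof}
Let $\rho_r$ be the largest number of good pairs in a valid rectangle, so that $\rho_0=1$. Take a valid rectangle $\mathcal X\times\mathcal C$. For $a\in\Sigma$ and $U\subseteq\Sigma$, put
\[
\mathcal X_a=\{x':(x',a)\in\mathcal X\},\qquad
\mathcal C_U=\{C':(C',U)\in\mathcal C\}.
\]
The rectangles
\[
R_U=\Bigl(\bigcup_{a\in U}\mathcal X_a\Bigr)\times\mathcal C_U,
\qquad
R^a=\mathcal X_a\times\bigcup_{U\ni a}\mathcal C_U
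\]
on $r-1$ coordinates are valid. Indeed, each of their pairs extends to a pair of $\mathcal X\times\mathcal C$ with the same value of $v$.

Fix a good pair $(x',C')$ that has an extension in $\mathcal X\times\mathcal C$. Let $I=\{a:x'\in\mathcal X_a\}$ and $J=\{U:C'\in\mathcal C_U\}$. Validity gives $I\subseteq U$ for all $U\in J$, so $|J|\le2^{q-|I|}$. The pair has $|I||J|$ good extensions. It lies in $R_U$ for all $U\in J$ and in $R^a$ for all $a\in I$. Considering $|I|\le d$ and $|I|>d$ separately gives
\[
|I||J|\le d\,|J|+2^{q-d}|I|.
\]
Summing over $(x',C')$ yields
\[
\rho_r\le\bigl(d\,2^q+q\,2^{q-d}\bigr)\rho_{r-1}=(d+1)2^q\rho_{r-1}.
\]
There are $(q2^{q-1})^r$ good pairs in all, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lp}]
Consider a program whose registers keep an arbitrary value $x\in\Sigma^r$ throughout. For each $i<j$ and $a,b\in\Sigma$, one sweep computes in the head, and then outputs, the bit $y_{ijab}(x)$ indicating that $x_i=a$ and $x_j=b$. Build the instance of Lemma~\ref{ware}(i) with $r=n/t-O(1)$, adding empty blocks at the top to obtain exactly $n$ cross-aisles.

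Each output switch has been subdivided, so it has length at least six and contains two consecutive free rungs. One of them is unused exactly when the output is $1$, and both of its ends are always visited. Move its lone pick away from the midpoint by $\delta_{ijab}\ge0$. A traversal is unaffected, while the better return trip becomes shorter by $2\delta_{ijab}$.

Suppose that the entries of $\delta$ sum to less than $1/4$. A tour subgraph with multiplicities at most two then changes in length by less than $1/2$. The original lengths were integers, so only tours of original length $B$ can be optimal. The optimal value is therefore
\[
f(\delta)=B-2\max_{x}\ \delta\cdot y(x).
\]

Take an exact linear model with $k$ inequalities, polyhedron $Q$ and objective $c_\delta$. For each $x$, let $\delta^x$ be a small positive multiple of $y(x)+\mathbf 1$, and let $z^x\in Q$ be optimal for $\delta^x$. All vectors $y(x)$ have the same sum, so $x$ is the unique maximizer in a neighbourhood of $\delta^x$. In that neighbourhood, the affine function $\delta\mapsto c_\delta\cdot z^x$ is at least $B-2\delta\cdot y(x)$, with equality at $\delta^x$. Hence
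\begin{equation}\label{lift}
c_\delta\cdot z^x=B-2\delta\cdot y(x)\qquad\text{for all }\delta.
\end{equation}

Now fix $C$. The function $(1-v(x,C))^2$ is a sum of terms that each involve at most two coordinates of $x$. As $\mathbf 1\cdot y(x)$ is constant, it can be written as $\kappa-\theta\cdot y(x)$ with $\theta\ge0$. Put $\delta=\lambda\theta$ for a small $\lambda>0$. Then $f(\delta)\ge B-2\lambda\kappa$, so
\[
g_C(z)=c_\delta\cdot z-B+2\lambda\kappa
\]
is nonnegative on $Q$. By \eqref{lift}, $g_C(z^x)=2\lambda(1-v(x,C))^2$.

By linear programming duality, $g_C$ agrees on $Q$ with a nonnegative combination of the $k$ slacks and the constant $1$. Each of these $k+1$ terms is a product of a coefficient depending on $C$ and a value depending on $x$. It is thus positive on a rectangle. These rectangles are valid and cover the good pairs. Lemma~\ref{cover} gives $k+1\ge(q/(2d+2))^r$. By \eqref{rate}, $(q/(2d+2))^{1/t}$ tends to $2+\sqrt2$ as $t$ grows, which proves the theorem.
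\end{proof}

\section{Proof of the upper bounds}\label{up}

We use a sweep in which an edge travelled $\mu$ times contributes a factor $2^{\mu/2}$ to the number of states. This is the growth rate of the rank found in \cite{CKN}. We obtain it from the two-colouring idea of \cite{CNPPRW}, applied to the regions enclosed by the tour.

\begin{lem}\label{sweep}
Let $H$ be a graph of maximum degree four, with nonnegative integer lengths and a set $P$ of at least two vertices. Each edge is either \emph{ordinary}, to be used at most twice, or \emph{compulsory}, to be used once or twice. Suppose that a vertex order is given in which at most $a$ ordinary and $b$ compulsory edges leave any initial segment. Then the minimum length of a tour subgraph obeying these rules can be computed with probability at least $3/4$. The running time is $(3+\sqrt2)^a(2+\sqrt2)^b$ times a polynomial in $|V(H)|$ and the total length.
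\end{lem}

\begin{proof}
Draw $H$ with its vertices in order from left to right, with straight edges in general position. Crossings are allowed. An \emph{option} at a vertex specifies the multiplicities of its edges, not all zero for a vertex of $P$, and a pairing of the edge copies. Draw copies as parallel strands, and fix a small drawing of each option.

A consistent choice of options gives a system of closed curves. By Euler's theorem, the tour subgraphs are the multigraphs for which some choice gives exactly one curve.

Give each option at each vertex its own variable. Let $Z_\ell$ be the sum, over choices of length $\ell$ giving one curve, of the product of their variables. Distinct choices have distinct monomials. Evaluate the variables at random in a field of characteristic two with at least $4|V(H)|$ elements. A nonzero $Z_\ell$ has degree $|V(H)|$, so it vanishes with probability at most $1/4$ \cite{S}. It suffices to evaluate all $Z_\ell$ and return the least $\ell$ with a nonzero value.

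\emph{Step 1: crossings.}
Cut out a crossing and consider the three ways to pair its four ends. If the remainder contains a closed curve, none gives a single curve. Otherwise exactly two do. Modulo two, we may therefore replace every crossing by the sum of its two noncrossing reconnections.

\emph{Step 2: disjoint curves.}
Shade the points enclosed by an odd number of curves. At each point where a curve reverses its horizontal direction, count $+1$ if the narrow side between the two strands is shaded, and $-1$ otherwise. Let $\chi$ be the total.

The tangent of a simple closed curve makes one full turn. Thus the outer boundary of a shaded region contributes $2$, and the boundary of a hole contributes $-2$. With $c$ shaded regions and $c'$ holes, $\chi=2(c-c')$.

Colour the shaded regions red or blue, with the leftmost one red. There are $2^{c-1}$ colourings. Counting them only when $\chi=2$ gives an odd number exactly when $c=1$ and $c'=0$, that is, when there is one curve.

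\emph{Step 3: the sweep.}
We sum over options, reconnections and colourings by moving a vertical line to the right. A state records the multiplicities of the edges crossed and the colours of the shaded intervals on the line. It also records the length so far, the partial value of $\chi$, and whether any shaded interval has yet appeared.

A new interval takes either colour, except that the first is red. Intervals that split keep their colour, and intervals that merge must agree. These rules generate each colouring of the regions once. Near a vertex or crossing, the state also holds the local choice and $O(1)$ extra intervals.

A line meeting $K$ strands has $K/2$ shaded intervals. Up to a polynomial factor, the number of states is therefore
\[
\prod_{e\text{ crossed}}\ \sum_{\mu\text{ allowed on }e}2^{\mu/2}
\ \le\ (1+\sqrt2+2)^a(\sqrt2+2)^b .
\]
There are polynomially many events, each with $O(1)$ transitions per state.
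\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg}]
We may assume $|P|\ge2$.

\emph{Case 1: arbitrary lengths.}
Take $H=G$ with all edges ordinary. Ordering the vertices aisle by aisle gives $a\le n+1$. Ordering them cross-aisle by cross-aisle, with the picks of each block in between, gives $a\le m+1$. Apply Lemma~\ref{sweep}.

\emph{Case 2: rectangular warehouse.}
As in \cite{DCES}, we use the fact that crossing a block costs the same in every aisle. Form a graph $H_0$ from disjoint copies of the blocks, each with its own lower and upper cross-aisle. A point of $P$ at an intersection is placed in one adjacent subaisle, at distance zero from its end. For each subaisle, take the highest point of $P$ in the same aisle and in a lower block, if there is one. Join it to the lower end of the subaisle by a \emph{link} whose length is their distance in $G$.

Every walk in $H_0$ gives a walk of the same length in $G$. Conversely, two points in one block have a shortest path inside that block, because projecting a path vertically onto the block does not lengthen it. Suppose instead that $p$ lies in a lower block than $p'$. One shortest path follows the aisle of $p$ to the block of $p'$, moves along its lower cross-aisle, and goes up to $p'$. The links reproduce this path. Thus $G$ and $H_0$ have the same distances on $P$, and the same shortest tour length.

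For each point $p$ with links, attach to $p$ a path of compulsory edges of length zero, with one new vertex for each link. Move the links to these vertices in increasing order of block, and call the result $H$. All other edges are ordinary. Contracting the new paths turns a tour of $H$ into one of $H_0$. Conversely, a tour of $H_0$ visits $p$, so we can use each new edge once or twice, as parity requires. The optimum is unchanged.

Order the vertices block by block from the bottom, and aisle by aisle within each block. For each subaisle, list first the new vertex linked to it and then its own vertices from bottom to top. An initial segment is left by at most one compulsory edge per aisle and at most three ordinary edges. Lemma~\ref{sweep} gives the result.
\end{proof}

\section{Conclusion}

Exact linear models for rectangular warehouses need size $(2+\sqrt2-o(1))^n$ in the worst case, whatever structural properties of optimal tours they use. The bound holds on instances whose shortest tours traverse no subaisle twice, and under pw-SETH no algorithm has a smaller base. Rectangular geometry does help in the other direction. For randomized algorithms and polynomially bounded lengths, it lowers the base in the number of aisles to at most $2+\sqrt2$, while arbitrary lengths require $3+\sqrt2$ under the same hypothesis.

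We have not determined the exact base in $n$ for rectangular warehouses. It lies between $2+\sqrt2$ and $4+2\sqrt2$ for exact linear models, and Table~\ref{tab} gives the range for algorithms. Our hard instances also have blocks that are polynomially longer than the aisle spacing. The case where this ratio is bounded remains open.

\end{document}
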